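# The critical dimension for universality of sample eigenvectors under weak non-Gaussianity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y=\Sigma^{1/2}X$ be an $M\times N$ data matrix with $\Sigma$ invertible. The entries of $X$ are i.i.d. with density $(1+\delta h)\varphi$, where $\varphi$ is the standard normal density, $h$ is even with three bounded derivatives, $\delta$ is a small constant, and the first six moments are Gaussian. We prove that there is a critical dimension $M_c\asymp N$. The total variation distance between the sample covariance matrix and its Gaussian counterpart tends to $0$ if $M-M_c\to-\infty$, and to $1$ if $M-M_c\to+\infty$. As $N\to\infty$ and then $\delta\to0$, the ratio $\delta^2M_c/N$ converges to an explicit constant. Below $M_c$, all eigenvector overlaps and shrinkage losses are jointly distributed as for Gaussian data, uniformly in $\Sigma$. For the same entry laws, the threshold also governs whether the eigenvector matrix is Haar distributed when $\Sigma=I$, and whether independent components can be estimated.

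## 1 Introduction

When nothing is known about the structure of a large covariance matrix $\Sigma$, a standard approach is to keep the eigenvectors $\mathbf u_i$ of $\hat\Sigma=N^{-1}YY^\top$ and to correct its eigenvalues [2]. The best correction is given by the overlaps $\langle\mathbf u_i,\Sigma\mathbf u_i\rangle$. For $M\asymp N$ and a regular spectrum, Lin and Pan [1] showed that each singular vector overlap concentrates around a value that does not depend on the law of the entries. Related results appear in [3, 4].

Behind these results lies an older question, studied by Silverstein [5] and by Bai, Miao and Pan [6]: how closely does the *whole* eigenvector matrix resemble that of Gaussian data? Local universality theorems such as [3, 7] concern finitely many coordinates. The closest comparison of entire matrices that we know in the literature is due to Bubeck and Ganguly [8]. It treats the off-diagonal part of $XX^\top$ for log-concave entries and requires $N\gg M^3\log^2N$.

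We measure the resemblance in total variation and locate the point where it breaks down. The matrix $XX^\top$ determines $X$ up to an $N\times N$ rotation, so the question is whether a hidden rotation can be detected. This is also the problem of independent component analysis, where the sample complexity is known to be linear in the dimension [9]. Exact thresholds are known for spiked tensors with one hidden direction [10, 11]. With a number of directions proportional to the dimension, a discontinuous transition out of a universal phase was predicted for a related model in [12].

This article makes two contributions, both for symmetric, weakly non-Gaussian entries with six Gaussian moments. First, we show that universality breaks down within a bounded number of dimensions. Second, we compute the critical aspect ratio to leading order in the size $\delta$ of the non-Gaussianity. We do not treat skewed or strongly non-Gaussian laws, and we do not prove that $M_c/N$ converges for fixed $\delta$.

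The proof builds on Guerra's interpolation [13], used at fixed overlap as in [14], on a regularity argument in the spirit of [15], on the conditioning of [16], and on second order concentration [17]. The new difficulty is that the overlap is an $N\times N$ matrix with any number of large entries between $0$ and order $N$.

Sections 2 and 3 state the results. Section 4 reduces them to overlap estimates, which are proved in Sections 5 and 6. Section 7 proves the technical lemmas.

**Notations.** We write $\gamma$ for the standard Gaussian measure in any dimension, $g$ for a sample from it, and $\mathrm dO$ for Haar probability on $\mathrm O(N)$. Derivatives on $\mathrm O(N)$ refer to the Frobenius metric. For a matrix $A$, $f[A]$ is the entrywise image, $\sum f[A]$ is the sum of its entries, and $f(A)$ is the spectral image. We set
$$|A|_4:=\Big(N^{-1}\sum_{\mu,\nu}A_{\mu\nu}^4\Big)^{1/4}\le\|A\|.$$
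Constants $C,c$ depend only on $h$ and on a compact range for $\delta^2M/N$. Limits are taken as $N\to\infty$ with $\delta$ fixed.

## 2 Singular vectors and the critical dimension

**Assumption 1 (Data generating process).** The entries of $X$ are i.i.d. with density $p=(1+\delta h)\varphi$. The function $h\ne0$ is even and is bounded together with its first three derivatives. Moreover $\mathbb Eh(g)=\mathbb Eg^2h(g)=0$.

**Assumption 2 (Moments).** $\mathbb Eg^4h(g)=\mathbb Eg^6h(g)=0$.

Let $P_\rho h(x):=\mathbb Eh(\rho x+\sqrt{1-\rho^2}\,g)$. In terms of the normalized Hermite coefficients $a_k$ of $h$, put
$$\xi(\rho):=\mathbb E[h(g)P_\rho h(g)]=\sum_ka_k^2\rho^k .$$
Only even $k\ge4$ occur, and only $k\ge8$ under Assumption 2. Also $\sum k^3a_k^2<\infty$.

For $t\ge0$, let $\varrho_t$ be the free convolution of the standard semicircle law with the uniform law on $\{\pm\sqrt t\}$. Its Stieltjes transform solves $m=(z+m)/(t-(z+m)^2)$. Define
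$$\psi(t):=\frac t2-\frac14-\iint\log|x-y|\,\varrho_t(\mathrm dx)\varrho_t(\mathrm dy),\qquad \mathcal I(q):=\sup_{t\ge0}\{tq-2\psi(t)\},$$
$$\boxed{\ \beta_c:=\inf_{0<q\le1}\frac{\mathcal I(q)}{\xi(q)}\ },\qquad \mathcal F(\beta):=\frac12\sup_{0\le q\le1}\{\beta\xi(q)-\mathcal I(q)\}.$$
Lemma 5.1 implies $0<\beta_c<\infty$. We have $\mathcal F(\beta)>0$ exactly when $\beta>\beta_c$.

Let $G$ be an $M\times N$ standard Gaussian matrix. Denote by $d_M$ the total variation distance between the laws of $XX^\top$ and $GG^\top$, and by $D_M$ the relative entropy of the first with respect to the second. For every invertible $\Sigma$, these are also the corresponding quantities for $\hat\Sigma$. Both are nondecreasing in $M$. Define
$$M_c\equiv M_c(N):=\max\{M:d_M\le1/2\}.$$

**Theorem 2.1 (Critical dimension).** *Suppose Assumptions 1 and 2 hold. For every sufficiently small fixed $\delta>0$,*
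$$d_M\to0\ \text{ if }\ M-M_c\to-\infty,\qquad d_M\to1\ \text{ if }\ M-M_c\to+\infty .$$
*Moreover,*
$$\lim_{\delta\downarrow0}\limsup_{N\to\infty}\Big|\frac{\delta^2M_c}{N}-\beta_c\Big|=0.\tag{2.1}$$

**Theorem 2.2 (Relative entropy).** *Suppose Assumption 1 holds and fix $\beta>0$. If $\delta$ is sufficiently small and $\delta^2M/N\to\beta$, then*
$$\limsup_{N\to\infty}|N^{-2}D_M-\mathcal F(\beta)|\le C\sqrt\delta .$$

Let $U$ and $V$ collect the $M\wedge N$ left and right singular vectors of $Y$. Each pair $(\mathbf u_i,\mathbf v_i)$ is given an independent random sign.

**Corollary 2.3 (Singular vectors).** *In the setting of Theorem 2.1, let $\Sigma=I$. The total variation distance between the law of $U$ and the uniform law on orthonormal frames tends to $0$ if $M-M_c\to-\infty$. It tends to $1$ if $M_c+\varepsilon N\le M\le N/\varepsilon$ for a fixed $\varepsilon>0$.*

Transposition gives the corresponding statement for $V$.

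**Remark 2.4 (Moments).** Assumption 2 is necessary for $d_M\to0$ when $M\asymp N$. Put $b_i=((XX^\top)_{ii}-N)/\sqrt N$. The statistics $\sum b_i^2$ and $\sum b_i^3$ have variance $O(M)$. Their means are $M\,\mathbb E(x_{11}^2-1)^2$ and $MN^{-1/2}\mathbb E(x_{11}^2-1)^3$. A non-Gaussian fourth or sixth moment thus shifts one of these means by at least a constant times $\sqrt M$.

**Remark 2.5 (A collective transition).** For a spiked tensor with one hidden unit vector, the role of $\mathcal I(q)$ is played by $-\log(1-q)-q$ [10, 11]. By (5.1) below, $\mathcal I(q)$ is asymptotically at most half of this as $q\to1$. This reflects the fact that an orthonormal basis has about $N/2$ degrees of freedom per vector.

## 3 Shrinkage estimators and independent components

Total variation does not increase under measurable maps, so Theorem 2.1 immediately gives the following.

**Corollary 3.1 (Overlaps and shrinkage).** *In the setting of Theorem 2.1, let $M-M_c\to-\infty$. Consider the eigenvalues of $\hat\Sigma$, any family of overlaps $\langle\mathbf u_i,D\mathbf u_j\rangle$ with deterministic $D$, and the loss of any estimator computed from $\hat\Sigma$. Their joint law is within total variation $o(1)$ of its Gaussian counterpart, uniformly over all $\Sigma\succeq0$ and all these choices.*

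No spectral regularity is needed. Since $M_c/N$ is large for small $\delta$, the corollary includes the square case and a range of singular cases $M>N$.

Next, let $x_1,\dots,x_M\in\mathbb R^N$ be the rows of $X$ and let $O_0$ be an independent Haar matrix. Independent component analysis observes $y_i=O_0^\top x_i$, $i\le M$, and seeks the rows of $O_0$.

**Corollary 3.2 (Independent components).** *In the setting of Theorem 2.1, there is $\kappa=\kappa(h)>0$ such that the following hold.*

1. *If $M-M_c\to-\infty$, then every unit vector $\hat v$ computed from the data satisfies $\|O_0\hat v\|_\infty\to0$ in probability.*
2. *If $M-M_c\to+\infty$, then some randomized estimator $\hat O\in\mathrm O(N)$ satisfies $|\hat OO_0^\top|_4>\kappa$ with probability tending to one.*

Thus the number of weakly recoverable components jumps from zero to order $N$.

## 4 The hidden rotation

### 4.1 Likelihood ratio and overlaps

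For a Borel set $B\subset\mathrm O(N)$ of positive measure, put
$$\Lambda(X,O):=\prod_{i,\mu}\big(1+\delta h((Ox_i)_\mu)\big),\qquad Z_B:=\int_B\Lambda(X,O)\,\mathrm dO,\qquad Z:=Z_{\mathrm O(N)} .$$
Then $Z$ is a function of $XX^\top$, and it is the likelihood ratio of $XX^\top$ against $GG^\top$. We use $\mathbb E,\mathbb P$ when $X$ has entry law $p$, and $\mathbb E_\gamma,\mathbb P_\gamma$ when it is Gaussian. Thus
$$d_M=\tfrac12\mathbb E_\gamma|Z-1|,\qquad D_M=\mathbb E\log Z,\qquad \mathbb P(Z\le t)\le t,\qquad\mathbb P_\gamma(Z\ge1/t)\le t.\tag{4.1}$$

Let $\langle\cdot\rangle$ average over independent samples $O,O'$ from $Z^{-1}\Lambda(X,O)\,\mathrm dO$. When $X$ is replaced by the data $(y_i)$, this measure is the posterior law of $O_0$. Given the data, $O_0$ is therefore exchangeable with posterior samples. It follows that $XO^\top$ has the law of $X$ under $\mathbb E\langle\cdot\rangle$, and that for bounded $F$,
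$$\mathbb E\langle F(O)\rangle=\mathbb E\langle F(OO'^\top)\rangle.\tag{4.2}$$

The function $\log Z_B$ is Lipschitz in $X$ with constant $C\delta\sqrt{MN}\le CN$. As a bounded perturbation of $\gamma$, the law $p$ satisfies a logarithmic Sobolev inequality. Hence
$$\mathbb P(|\log Z_B-\mathbb E\log Z_B|>tN)\le2e^{-ct^2}.\tag{4.3}$$

**Proposition 4.1 (Macroscopic overlaps).** *Suppose Assumption 1 holds, and fix $0<\beta<\beta_c$ and $\kappa>0$. If $\delta$ is sufficiently small and $\delta^2M/N\to\beta$, then $\mathbb E\langle\mathbb 1(|O|_4>\kappa)\rangle\to0$.*

**Proposition 4.2 (Dichotomy).** *Under Assumptions 1 and 2 there is $\kappa=\kappa(h)>0$ with the following property. Let $\delta$ be sufficiently small, let $\beta_c/4\le\delta^2M/N\le1.01\beta_c$, and put $\pi_M:=\mathbb E\langle\mathbb 1(|O|_4>\kappa)\rangle$. Along any subsequence of $N$:*

1. *if $\pi_M\to0$, then $d_M\to0$ and $\mathbb E\langle\max_{\mu,\nu}|O_{\mu\nu}|\rangle\to0$;*
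2. *if $d_M\to1$, then $\pi_M\to1$.*

### 4.2 Proof of the main results

Here we use Theorem 2.2, the two propositions and Lemma 6.1. Their proofs do not depend on this subsection.

*Proof of Theorem 2.1.* Fix $\beta_c/2\le\beta_-<\beta_c<\beta_+\le1.005\beta_c$, and set $M_\pm=\lfloor\beta_\pm N/\delta^2\rfloor$. For small $\delta$, the two propositions give $d_{M_-}\to0$. Theorem 2.2, (4.1) and (4.3) give $d_{M_+}\to1$. Hence $M_-\le M_c<M_+$ eventually, which proves (2.1).

Now keep $\beta_\pm$ and $\delta$ fixed. We claim that if $M\le M_+$ and $d_M$ stays away from zero along a subsequence, then for some $c'>0$ and all large $N$ in it,
$$D_{M+m}\ge c'Nm\quad\text{for all }m\ge1.\tag{4.4}$$
Indeed, $M\ge M_-$ eventually, so Proposition 4.2 gives $\pi_M\ge\pi$ for some $\pi>0$. Let $\hat O$ be a posterior sample given $y_1,\dots,y_M$, and let $Q=\hat OO_0^\top$. With probability at least $\pi$ we have $|Q|_4>\kappa$. In that case at least $\kappa^4N/2$ entries of $Q$ exceed $\kappa^2/2$ in modulus, so $\sum\xi[Q]\ge c_1N$ with $c_1=c_1(h)>0$.

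Consider $S:=\sum_\mu h((\hat Oy_{M+1})_\mu)$. Given $Q$, its mean is $\delta\sum\xi[Q]+O(\delta^2N)$ by Lemma 6.1(3), and its variance is $O(N)$ by the Poincaré inequality. Thus $S\ge c_1\delta N/2$ with probability at least $\pi/2$. If $y_{M+1}$ were an independent Gaussian vector, this event would have probability at most $e^{-c\delta^2N}$.

The number $D_M$ is also the relative entropy of $(y_1,\dots,y_M)$ with respect to $\gamma$. The chain rule and data processing therefore give $D_{M+1}-D_M\ge c'N$. These increments are nondecreasing in $M$, by exchangeability and convexity of relative entropy. This proves (4.4).

By (4.1) and (4.3), the bound (4.4) forces $d_{M+m}\to1$ whenever $m\to\infty$; by monotonicity it suffices to consider $m\le N$. Taking $M=M_c+1$ proves the supercritical statement. If $M-M_c\to-\infty$ but $d_M\not\to0$, the same conclusion gives $d_{M_c}\to1$ along a subsequence, a contradiction. ∎

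*Proof of Corollary 2.3.* The first assertion follows from $d_M\to0$. For the second, pass to a subsequence on which $M/N$ converges. By (4.4) and (4.3), $\log Z\ge c''N^2$ with probability tending to one, for some $c''>0$. For Gaussian data, $\log Z\le N$ with probability tending to one.

Form $\tilde X$ by replacing the singular values of $X$ with their Marchenko–Pastur quantiles. Under both laws, $\|X-\tilde X\|_{\mathrm F}=o(N)$ in probability. Hence $\log Z(\tilde X)=\log Z(X)+o(N^2)$. The statistic $Z(\tilde X)$ depends only on $U$, and it separates the two laws. ∎

*Proof of Corollary 3.2.* By adding or discarding observations, we may assume $M_-\le M\le1.01\beta_cN/\delta^2$. Part 2 follows from Proposition 4.2(2), with $\hat O$ a posterior sample.

For part 1, note that $\pi_M\to0$. Otherwise the proof of (4.4) would give $d_{M_c}\to1$ along a subsequence. Let $b$ be the posterior probability that $\|O\hat v\|_\infty\ge\eta$. On that event choose a signed row $w(O)$ with $w\cdot\hat v\ge\eta$. The conditional mean of $w$ has norm at least $\eta$. Hence
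$$\eta^2\,\mathbb Eb^2\le\mathbb E\langle\max_{\mu,\nu}|(OO'^\top)_{\mu\nu}|\rangle,$$
which tends to zero by (4.2) and Proposition 4.2(1). ∎

## 5 Macroscopic overlaps

Only Assumption 1 is used in this section.

### 5.1 Preliminaries

Let $\Gamma\succeq0$, and let $W$ be an independent $N\times N$ standard Gaussian matrix. Put
$$H_\Gamma(O):=\sqrt N\operatorname{tr}(W^\top\Gamma^{1/2}O)+N\operatorname{tr}(\Gamma O)-\tfrac N2\operatorname{tr}\Gamma,\qquad\Psi_N(\Gamma):=N^{-2}\,\mathbb E\log\int e^{H_\Gamma}\,\mathrm dO,$$
and $\psi_N(t):=\Psi_N(tI)$.

**Lemma 5.1 (Linear observation of a rotation).** *We have $\Psi_N(\Gamma)\le N^{-1}\operatorname{tr}\psi_N(\Gamma)$, and $\psi_N\to\psi$ locally uniformly. The function $\psi$ is convex, nondecreasing and $\frac12$-Lipschitz, with $\psi(0)=0$. For $0\le q<1$,*
$$cq^2\le\mathcal I(q)\le-\tfrac12\log(1-q)-\tfrac q2+\tfrac14.\tag{5.1}$$

Let $\xi^*(a):=\sup_{0\le q\le1}\{aq-\xi(q)\}$. By convex duality, $2\psi(t)=\sup_{0\le q\le1}\{tq-\mathcal I(q)\}$. Exchanging two suprema gives
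$$\mathcal F(\beta)=\max_{0\le a\le\xi'(1)}g_\beta(a),\qquad g_\beta(a):=\psi(\beta a)-\tfrac\beta2\xi^*(a).\tag{5.2}$$

The set $\{\|A\|\le2\}$ has an $\eta$-net for $|\cdot|_4$ of size $\exp(C_\eta N\log N)$. Indeed, deleting all entries smaller than $\tau$ in modulus costs at most $(4\tau^2)^{1/4}$. At most $4N/\tau^2$ entries remain, and these can be rounded.

Let $\mathcal A(b,\eta)$ be the set of $Q\in\mathrm O(N)$ such that $|Q-R|_4\le\eta$ for some $0\preceq R\preceq I$ with $\operatorname{tr}R\ge bN$.

**Lemma 5.2 (Positive overlaps).** *Let $\nu$ be a probability measure on $\mathrm O(N)$ whose mean has squared Frobenius norm at least $bN$. Then, for $0<\eta<1$,*
$$\nu^{\otimes2}\{OO'^\top\in\mathcal A(b-\eta,\eta)\}\ge\exp(-C_\eta N\log N).$$

### 5.2 Interpolation

Let $\beta=\delta^2M/N$, and fix $0\preceq R\preceq I$. For $s\in[0,1]$, the function $\zeta_s(\rho):=\rho\,\xi'(s\rho)$ is convex, and $\int_0^1\zeta_s\,\mathrm ds=\xi$. Define
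$$\Delta_s(Q):=\sum_{\mu,\nu}\big\{\zeta_s(Q_{\mu\nu})-\zeta_s(R_{\mu\nu})-\zeta_s'(R_{\mu\nu})(Q_{\mu\nu}-R_{\mu\nu})\big\}.$$
Since $|\zeta_s'(\rho)|\le C|\rho|^3$, convexity and Hölder's inequality give
$$0\le\Delta_s(Q)\le CN|Q-R|_4.\tag{5.3}$$

Let $\Lambda_s$ and $p_s$ be defined as $\Lambda$ and $p$, with $P_{\sqrt s}h$ in place of $h$. Put $\Gamma_s:=\beta(\xi'[R]-s\,\xi'[sR])$. This matrix is positive semidefinite by the Schur product theorem, and $\partial_s\Gamma_s=-\beta\zeta_s'[R]$. Set
$$\phi(s):=N^{-2}\,\mathbb E_s\log\int_B\Lambda_s(X,O)\,e^{H_{\Gamma_s}(O)}\,\mathrm dO,$$
where $X$ has entry law $p_s$ under $\mathbb E_s$. Let $\langle\cdot\rangle_s$ be the associated Gibbs average. Then $\phi(1)=N^{-2}\mathbb E\log Z_B$. Also $\phi(0)\le\Psi_N(\beta\xi'[R])$, with equality when $B=\mathrm O(N)$.

**Lemma 5.3.** *For small $\delta$ and large $N$, uniformly in $R$ and $B$,*
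$$\phi(1)-\phi(0)=-\frac\beta{2N}\sum_{\mu,\nu}\{R_{\mu\nu}\xi'(R_{\mu\nu})-\xi(R_{\mu\nu})\}+\frac\beta N\int_0^1\mathbb E_s\big\langle\Delta_s(O)-\tfrac12\Delta_s(OO'^\top)\big\rangle_s\,\mathrm ds+O(\sqrt\delta).$$

*Proof.* Let $\mathcal L$ be the Ornstein–Uhlenbeck generator in $X$. Both $\Lambda_s(\cdot,I)$ and the integral $Z_s$ inside $\phi(s)$ solve $\partial_sF=-(2s)^{-1}\mathcal LF$ when $\Gamma_s$ is frozen. Gaussian integration by parts then gives
$$\partial_s\mathbb E_\gamma[\Lambda_s(\cdot,I)\log Z_s]=s^{-1}\mathbb E_s\big[\nabla\log\Lambda_s(\cdot,I)\cdot\nabla\log Z_s-\tfrac12|\nabla\log Z_s|^2\big].$$
The right side equals $\mathbb E_s\langle K_s(O,I)-\frac12K_s(O,O')\rangle_s$, where
$$K_s(O,O'):=\delta^2\sum_iv_s[Ox_i]^\top OO'^\top v_s[O'x_i],\qquad v_s:=\frac{P_{\sqrt s}(h')}{1+\delta P_{\sqrt s}h}.$$
By Gaussian interpolation, the dependence on $\Gamma_s$ adds to $N^2\phi'(s)$ the term
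$$-\beta N\,\mathbb E_s\big\langle\operatorname{tr}(\zeta_s'[R]O)-\tfrac12\operatorname{tr}(\zeta_s'[R]OO'^\top)\big\rangle_s .$$
Since $|K_s|\le CN^2$ always, the lemma follows once we show that
$$\sup_{O,O'}\Big|K_s(O,O')-\beta N\sum\zeta_s[OO'^\top]\Big|\le C\sqrt\delta N^2\tag{5.4}$$
with probability $1-o(1)$ under $p_s$, uniformly in $s$.

The functions $v_s$ are uniformly bounded and Lipschitz, and $v_s=P_{\sqrt s}(h')+O(\delta)$. Hence $\mathbb E_\gamma K_s=\beta N\sum\zeta_s[OO'^\top]+O(\delta N^2)$, and $K_s$ is $C\delta N$-Lipschitz in $X$. For fixed $O,O'$, a deviation of $\sqrt\delta N^2$ thus has $\gamma$-probability at most $2e^{-cN^2/\delta}$.

Outside an event of $\gamma$-probability $e^{-cMN}$ we have $\|X\|_{\mathrm F}^2\le2MN$. There $K_s$ is $CN^2$-Lipschitz in $O$ and $O'$ for the operator norm. A $\sqrt\delta$-net of $\mathrm O(N)$ in this norm has at most $(C/\sqrt\delta)^{N^2}$ points. So (5.4) fails with $\gamma$-probability at most $e^{-cN^2/\delta}$. Finally, $\mathbb E_\gamma\Lambda_s^2\le e^{CN^2}$, and Cauchy–Schwarz transfers the bound to $p_s$. ∎

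### 5.3 Proof of Theorem 2.2 and Proposition 4.1

*Lower bound.* Take $B=\mathrm O(N)$ and $R=qI$. Then $\langle\cdot\rangle_s$ comes from the posterior with the additional observation $\sqrt N\Gamma_s^{1/2}O_0+W$, so (4.2) still holds. The integral in Lemma 5.3 is therefore nonnegative, and
$$N^{-2}D_M\ge g_\beta(\xi'(q))-C\sqrt\delta-o(1).$$
Optimizing over $q$ and using (5.2) gives the lower bound in Theorem 2.2.

*Upper bound at a positive overlap.* For general $R$, put $A=\xi'[R]$. The Schur product theorem gives $0\preceq A\preceq\xi'(1)I$. Let $\tilde R=(\xi')^{-1}(A)$, defined spectrally. For even $k$,
$$\sum_{\mu,\nu}\tilde R_{\mu\nu}^k\le\sum_\mu\big((\tilde R^2)_{\mu\mu}\big)^{k/2}\le\operatorname{tr}\tilde R^k .$$
Together with the convexity of $\xi$, this yields
$$\sum_{\mu,\nu}\{R_{\mu\nu}A_{\mu\nu}-\xi(R_{\mu\nu})\}\ge\operatorname{tr}(A\tilde R)-\sum\xi[\tilde R]\ge\operatorname{tr}\xi^*(A).$$
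Take $B=\{|O-R|_4\le3\eta\}$. Lemmas 5.1 and 5.3 and (5.3) give
$$N^{-2}\mathbb E\log Z_B\le N^{-1}\operatorname{tr}g_\beta(\xi'[R])+C(\eta+\sqrt\delta)+o(1).$$
The set $\mathcal A(b,\eta)$ is covered by $\exp(C_\eta N\log N)$ such sets with $\operatorname{tr}R\ge bN$. By (4.3), with probability at least $1-e^{-c_\eta N^2}$,
$$N^{-2}\log Z_{\mathcal A(b,\eta)}\le\sup_{0\preceq R\preceq I,\ \operatorname{tr}R\ge bN}N^{-1}\operatorname{tr}g_\beta(\xi'[R])+C(\eta+\sqrt\delta).\tag{5.5}$$

*Upper bound in Theorem 2.2.* Lemma 5.2 and (4.2) give $\mathbb E[Z_{\mathcal A(0,\eta)}/Z]\ge e^{-C_\eta N\log N}$. After enlarging $C_\eta$, the event $Z\le e^{C_\eta N\log N}Z_{\mathcal A(0,\eta)}$ has probability at least $e^{-C_\eta N\log N}$. It therefore meets the event on which both (5.5) and $|\log Z-D_M|\le\eta N^2$ hold. Thus $N^{-2}D_M\le\mathcal F(\beta)+C(\eta+\sqrt\delta)$ for large $N$. Let $\eta\downarrow0$. ∎

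*Proof of Proposition 4.1.* We have $\mathcal F(\beta_c)=0$, and $\xi^*$ is strictly convex on $[0,\xi'(1)]$ with $\xi^*(0)=0$. So for $0<a\le\xi'(1)$,
$$\psi(\beta a)\le\tfrac{\beta_c}2\xi^*(\beta a/\beta_c)<\tfrac\beta2\xi^*(a).$$
Thus $g_\beta$ is continuous and negative on $(0,\xi'(1)]$.

Put $b=\kappa^4/32$. If $\operatorname{tr}R\ge bN$, Jensen's inequality gives $\operatorname{tr}\xi'[R]\ge\xi'(b)N$. A fixed fraction of the eigenvalues of $\xi'[R]$ then exceeds $\xi'(b)/2$. Hence the supremum in (5.5) is at most $-3c_2$, where $c_2>0$ does not depend on $\eta$ or $\delta$. For small $\eta\le b$ and small $\delta$, we combine (5.5) with $\mathbb P(Z\le e^{-c_2N^2})\le e^{-c_2N^2}$ to obtain, for some $c_3>0$,
$$\mathbb E\langle\mathbb 1(OO'^\top\in\mathcal A(b,\eta))\rangle\le e^{-c_3N^2}.\tag{5.6}$$

Suppose now that $X$ satisfies $\langle\mathbb 1(|OO'^\top|_4>\kappa)\rangle\ge1/N$. Then there are $O_1\in\mathrm O(N)$ and a set of Gibbs mass at least $e^{-C_\kappa N\log N}$ on which $|OO_1^\top|_4>\kappa$ and $OO_1^\top$ lies within $\kappa/4$ of a single net point. The conditional mean $\bar O$ on this set satisfies $|\bar OO_1^\top|_4\ge\kappa/2$. Hence $\|\bar O\|_{\mathrm F}^2\ge2bN$.

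Lemma 5.2, applied to the conditional measure, shows that the Gibbs probability in (5.6) is at least $e^{-C_{\kappa,\eta}N\log N}$ for such $X$. By (5.6), such $X$ have probability $o(1)$. The proposition follows from (4.2). ∎

## 6 Truncated second moment

This section proves Proposition 4.2, under Assumptions 1 and 2.

### 6.1 Preliminaries

Call a function *admissible* if it is even and has $C^3$ norm at most $C\delta$. For admissible $u_\mu,v_\nu$, put $\mathcal U(x)=\sum u_\mu(x_\mu)$ and $\mathcal V(x)=\sum v_\nu(x_\nu)$. Define the remainder $\mathcal R$ by
$$\log\mathbb E\,e^{\mathcal U(g)+\mathcal V(Qg)}=\log\mathbb Ee^{\mathcal U(g)}+\log\mathbb Ee^{\mathcal V(g)}+\operatorname{Cov}(\mathcal U(g),\mathcal V(Qg))+\mathcal R(Q).\tag{6.1}$$

**Lemma 6.1 (Expansion).** *For small $\delta$, uniformly in $N$ and $Q\in\mathrm O(N)$:*

1. *replacing one of the $2N$ functions by another admissible function changes $\mathcal R$ by $O(\delta^3)$;*
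2. *$\|\nabla^2\mathcal R\|\le C\delta^3$;*
3. *for every unit vector $q$, $\ \mathbb Eh(q\cdot x_1)=\delta\sum_\mu\xi(q_\mu)+O(\delta^2)$.*

Let $\log f(Q)$ denote the left side of (6.1) when all the functions equal $u:=\log(1+\delta h)$.

**Lemma 6.2 (Two rows).** *For small fixed $\delta$, we have $\int\log f\,\mathrm dQ\le o(1/N)$ and $\int|\nabla\log f|^2\,\mathrm dQ=o(1/N)$.*

For $F\in C^2[-1,1]$, differentiating along $e^{tA}Q$ gives
$$\Big\|\nabla^2\sum F[Q]\Big\|\le\|F''\|_\infty+\|F'[Q]\|.\tag{6.2}$$
Entrywise powers of $Q$ have operator norm at most one. Since $\|u-\delta h\|_{C^3}\le C\delta^2$, the Hermite coefficients of $u$ satisfy $\sum_{k\ge1}k^2|\hat u_k^2-\delta^2a_k^2|\le C\delta^3$. Lemma 6.1(2) therefore gives
$$\|\nabla^2\Theta\|\le C\delta^3,\qquad\text{where }\ \Theta(Q):=\log f(Q)-\delta^2\sum\xi[Q].\tag{6.3}$$

Each component of $\mathrm O(N)$ has Ricci curvature $(N-2)/4$. It satisfies the logarithmic Sobolev inequality $\operatorname{Ent}F^2\le2\theta\int|\nabla F|^2$ with $\theta\le C/N$ [18]. Two standard consequences [17, 19] are
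$$\int e^{F-\int F}\le\int e^{\theta|\nabla F|^2},\qquad\log\int e^{tw^2}\le\frac{t}{1-2\theta t}\int w^2,$$
where $w$ is $1$-Lipschitz and $0\le t<1/(2\theta)$. Apply the second to a multiple of $|\nabla F|$. For a small absolute constant $c_0$, we obtain
$$\|\nabla^2F\|\le c_0N\quad\Longrightarrow\quad\log\int e^F\le\int F+\frac CN\int|\nabla F|^2.\tag{6.4}$$
We apply (6.4) only to functions that are unchanged when a row changes sign. For these it holds on all of $\mathrm O(N)$.

Put $\omega(\rho):=-\frac12\log(1-\rho^2)$. Let $\tilde\xi(\rho):=\xi(\rho)$ for $|\rho|\le0.85$, and $\tilde\xi(\rho):=0.51\,\xi(\sqrt{|\rho|})$ otherwise.

**Lemma 6.3 (Large entries).** *We have $\beta_c\tilde\xi\le0.96\,\omega$. For every fixed set $E$ of at most $N/400$ matrix positions,*
$$\int\exp\Big(0.995N\sum_{(\mu,\nu)\in E}\omega(Q_{\mu\nu})\Big)\mathrm dQ\le C^{|E|}.$$

### 6.2 Proof of Proposition 4.2

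Write $\beta=\delta^2M/N$ and $k_\rho=\frac12P_\rho h$. Let $(\cdot,\cdot)$ be the inner product of $L^2(\gamma)$. For a small constant $\varepsilon>0$, let $\mathcal T$ be the set of matrices $X$ such that
$$\sum_ik_\rho(x_{i\mu})\le M\delta\{(h,k_\rho)+\varepsilon\}\quad\text{for all }\mu\le N\text{ and }\rho\in[0,1].$$
By Hoeffding's inequality and a net in $\rho$, $\mathbb P(X\in\mathcal T)\to1$.

*Step 1: a pointwise bound.* Put
$$J(Q):=\mathbb E_\gamma\big[\Lambda(X,I)\Lambda(X,Q)\,\mathbb 1(X\in\mathcal T,\ XQ^\top\in\mathcal T)\big].$$
The entries of $Q$ exceeding $0.85$ in modulus lie in distinct rows and columns. Let $r$ be their number. For each such entry $Q_{\nu\mu}=\pm\rho$, apply the constraint with parameter $\rho$ to column $\mu$ of $X$ and to column $\nu$ of $XQ^\top$. Bound the indicator of each of these constraints by the exponential of $\delta$ times its slack.

The rows are then independent, and (6.1) applies with $u_\mu=v_\nu=u-\delta k_\rho$ at the selected indices. Per row of $X$, each of the $2r$ modified functions contributes
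$$\log\mathbb Ee^{u(g)-\delta k_\rho(g)}+\delta^2\{(h,k_\rho)+\varepsilon\}=\delta^2\{\tfrac12(k_\rho,k_\rho)+\varepsilon\}+O(\delta^3).$$
By Lemma 6.1(1), $\mathcal R$ changes by $O(\delta^3r)$.

It remains to compare the covariances. To leading order, the modification multiplies the $j$-th Hermite coefficient by $1-\rho^j/2\in[0,1]$. All degrees are even, so no term of the covariance increases at order $\delta^2$. The error at a position in a modified row or column is $O(\delta^3Q_{\nu\mu}^2)$, and these errors sum to $O(\delta^3r)$. At a selected entry, $\xi(\rho)$ is replaced by
$$(k_\rho,k_\rho)+\big(h-k_\rho,P_\rho(h-k_\rho)\big)=\sum_ja_j^2\big(\rho^j-\tfrac34\rho^{2j}+\tfrac14\rho^{3j}\big)\le0.51\,\xi(\sqrt\rho).$$
Here we used that the maximum of $y-\frac34y^3+\frac14y^5$ on $[0,1]$, attained at $y^2=4/5$, is less than $0.51$. Altogether,
$$\log J(Q)\le M\Theta(Q)+\beta N\sum\tilde\xi[Q]+C(\varepsilon+\delta)Nr.\tag{6.5}$$

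*Step 2: integration over $Q$.* Let $\xi_\tau(\rho)=\xi(\rho)\chi(\rho/\tau)$, where $0\le\chi\le1$ is a smooth even cutoff, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put
$$\Phi(Q):=M\Theta(Q)+\beta N\sum\xi_\tau[Q].$$
We have $|\xi_\tau''|\le C\tau^6$, and the Schur test gives $\|\xi_\tau'[Q]\|\le C\tau^5$. By (6.2) and (6.3), $\|\nabla^2\Phi\|\le C(\delta+\tau)N$.

Moments of Haar entries give $\int\sum\xi[Q]=O(N^{-2})$. They also show that the squared gradients of $\sum\xi[Q]$ and $\sum\xi_\tau[Q]$ have integral $O(N^{-5})$. With Lemma 6.2, this gives $\int\Phi\le o(1)$ and $\int|\nabla\Phi|^2=o(N)$. Fix $\tau=\tau(h)$ small. For small $\delta$, (6.4) yields
$$\int e^{100\Phi}\,\mathrm dQ\le1+o(1).\tag{6.6}$$

Set $\kappa=\tau/5$, and let $E(Q)$ be the set of positions where $|Q_{\mu\nu}|>\tau$. If $|Q|_4\le\kappa$, then $|E(Q)|\le N/400$. Since $\beta\le1.01\beta_c$, Lemma 6.3 and (6.5) give, for small $\varepsilon$ and $\delta$,
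$$J(Q)\le\exp\Big(\Phi(Q)+0.98N\sum_{E(Q)}\omega(Q_{\mu\nu})\Big).$$
On $\{1\le|E(Q)|\le N/400\}$, apply Hölder's inequality with exponents $100$ and $100/99$. By (6.6) and Lemma 6.3, the integral of $J$ over this set is at most
$$2\Big(\sum_{m\ge1}N^{2m}C^me^{-0.005Nm\tau^2/2}\Big)^{99/100}=o(1).$$
Consequently, uniformly over Borel sets $\mathcal B\subset\mathrm O(N)$,
$$\int_{\mathcal B}\mathbb 1(|Q|_4\le\kappa)J(Q)\,\mathrm dQ\le\int_{\mathcal B}e^\Phi\,\mathrm dQ+o(1)\le\operatorname{Haar}(\mathcal B)^{99/100}+o(1).\tag{6.7}$$

*Step 3: conclusion.* Define
$$\varpi_{\mathcal B}:=\big\langle\mathbb 1\big(OO'^\top\in\mathcal B,\ |OO'^\top|_4\le\kappa,\ XO^\top\in\mathcal T,\ XO'^\top\in\mathcal T\big)\big\rangle,\qquad\varpi:=\varpi_{\mathrm O(N)} .$$
The left side of (6.7) equals $\mathbb E_\gamma[Z^2\varpi_{\mathcal B}]$. Also $\mathbb E_\gamma[Z\varpi]=\mathbb E\varpi=1-\pi_M-o(1)$.

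Suppose $\pi_M\to0$. Under $\gamma$, the variable $Z\varpi$ has mean $1-o(1)$ and second moment at most $1+o(1)$, so it tends to $1$ in $L^2$. Since $\mathbb E_\gamma|Z-Z\varpi|\to0$, we get $d_M\to0$.

For every $K>0$ we also have
$$\mathbb E\varpi_{\mathcal B}\le\mathbb P(Z\le K)+K^{-1}\mathbb E_\gamma[Z^2\varpi_{\mathcal B}].$$
Take $K=1/2$ and $\mathcal B=\{\max|Q_{\mu\nu}|>\eta\}$, whose Haar measure tends to zero for each $\eta>0$. This completes part 1.

If $d_M\to1$, then $\mathbb P(Z\le K)\to0$ for each $K$. Taking $\mathcal B=\mathrm O(N)$ gives $\mathbb E\varpi\to0$, which proves part 2. ∎

## 7 Proof of the technical lemmas

### 7.1 Linear observation of a rotation

*Proof of Lemma 5.1.* Let $\mathsf I(\Gamma)$ be the mutual information between $O_0$ and $\sqrt N\Gamma^{1/2}O_0+W$. Then
$$N^2\Psi_N(\Gamma)=\tfrac N2\operatorname{tr}\Gamma-\mathsf I(\Gamma).$$
By the I-MMSE identity [20], $\psi_N$ is convex with slope in $[0,\frac12]$.

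By invariance we may take $\Gamma=\operatorname{diag}(t_1,\dots,t_N)$ with $0=t_0\le t_1\le\dots\le t_N$. Equivalently, row $\mu$ of $\sqrt NO_0$ is the drift of a Brownian motion observed until time $t_\mu$. Apply the chain rule over the time intervals $[t_{k-1},t_k]$, during which $N-k+1$ rows are observed.

The increments are conditionally independent given $O_0$. Conditioning on further increments can therefore only decrease the information carried by a given one. So we may condition on all rows up to time $t_{k-1}$. By the same property and exchangeability, the observed rows then carry at least a fraction $(N-k+1)/N$ of the information carried by all rows in that interval. Thus
$$\mathsf I(\Gamma)\ge\sum_k\frac{N-k+1}N\{\mathsf I(t_kI)-\mathsf I(t_{k-1}I)\}=\frac1N\sum_\mu\mathsf I(t_\mu I).$$
This is the first assertion.

The limit of $\psi_N$ is an instance of the denoising formulas in [21], and we include a proof. Let $L$ be the symmetrized empirical law of the singular values divided by $\sqrt N$. For $\sqrt{tN}O_0+W$, the measure $L$ converges to $\varrho_t$ [22]. For $W$, it satisfies a large deviation principle at speed $N^2$ with good rate function [23]
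$$\mathcal J(\varrho)=\tfrac12\int x^2\,\mathrm d\varrho-\iint\log|x-y|\,\mathrm d\varrho\,\mathrm d\varrho-\tfrac34 .$$
Both statements hold in the Wasserstein-1 metric, by Gaussian tail bounds for the second moment of $L$.

Let $\ell$ be the likelihood ratio between these two matrix laws. Then $N^{-2}\log\ell$ is a $\sqrt t$-Lipschitz function of $L$, and its mean under the first law is $\psi_N(t)$. On the $\varepsilon$-ball about $\varrho_t$ it therefore equals $\psi_N(t)+O(\varepsilon)+o(1)$. This ball has probability $1-o(1)$ under the first law. Its probability under the second is thus $\exp(-N^2\{\psi_N(t)+O(\varepsilon)+o(1)\})$. Letting $\varepsilon\downarrow0$ gives $\psi_N(t)\to\mathcal J(\varrho_t)=\psi(t)$. The uniform Lipschitz bound makes the convergence locally uniform.

Jensen's inequality and concentration on $\mathrm O(N)$ give $\psi_N(t)\le N^{-2}\log\int e^{tN\operatorname{tr}O}\,\mathrm dO\le Ct^2$. This proves the lower bound in (5.1).

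Under $\varrho_t$, the variable $x^2$ has variance $1+2t$. The semicircle law maximizes logarithmic energy at a given variance [23]. Hence
$$2\iint\log|x-y|\,\mathrm d\varrho_t\,\mathrm d\varrho_t=\iint\log|x^2-y^2|\,\mathrm d\varrho_t\,\mathrm d\varrho_t\le\tfrac12\log(1+2t)-\tfrac14 .$$
It follows that $\mathcal I(q)\le\sup_t\{\frac12\log(1+2t)+\frac14-t(1-q)\}$. This supremum equals the upper bound in (5.1). ∎

### 7.2 Positive overlaps

*Proof of Lemma 5.2.* Let $\tau=\eta^2/4$. Given a finite partition of $\mathrm O(N)$, choose a cell according to $\nu$, and draw $O,O'$ independently from $\nu$ conditioned on that cell. Let $\bar O$ be the mean in the cell. Start from the trivial partition.

Suppose $\mathbb E|(O-\bar O)O'^\top|_4>\tau$. Choose for each cell an orthogonal matrix $O_1$ so that $\mathbb E|(O-\bar O)O_1^\top|_4>\tau$. Subdivide each cell according to the point of a $\tau/4$-net nearest to $(O-\bar O)O_1^\top$. The new means satisfy $\mathbb E|(\bar O_{\rm new}-\bar O)O_1^\top|_4\ge\tau/2$.

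Since $|A|_4^4\le4\|A\|_{\mathrm F}^2/N$ when $\|A\|\le2$, this step increases $\mathbb E\|\bar O\|_{\mathrm F}^2$ by at least $N\tau^4/64$. That quantity never exceeds $N$. The procedure therefore stops, with $n\le\exp(C_\eta N\log N)$ cells.

For the final partition, write
$$OO'^\top-\bar O\bar O^\top=(O-\bar O)O'^\top+\bar O(O'-\bar O)^\top .$$
Jensen's inequality gives $\mathbb E|OO'^\top-\bar O\bar O^\top|_4\le2\tau$. Also, $\|\bar O\|_{\mathrm F}^2\ge(b-\eta)N$ with probability at least $\eta$. Hence $OO'^\top\in\mathcal A(b-\eta,\eta)$ with probability at least $\eta/2$.

Cells of mass below $\eta/(4n)$ contribute at most $\eta/4$ to this probability. The remaining cells show that its $\nu^{\otimes2}$-probability is at least $\eta^2/(16n)$. ∎

### 7.3 Expansion around the Gaussian measure

*Proof of Lemma 6.1.* Let $\nu\propto e^{\mathcal U(x)+\mathcal V(Qx)}\gamma$. Caffarelli's theorem [24] states that the Brenier map from $e^{-V_1}$ to $e^{-V_2}$ is $\sqrt{\lambda_1/\lambda_2}$-Lipschitz if $\nabla^2V_1\preceq\lambda_1I$ and $\nabla^2V_2\succeq\lambda_2I\succ0$. Apply it to the Brenier map $T$ from $\gamma$ to $\nu$ and to its inverse. Since $\nabla T$ is symmetric and positive, we get $\|\nabla T-I\|\le C\delta$.

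The map $T$ is odd, because both measures are even. Gaussian concentration then gives
$$\|a\cdot(Tx-x)\|_{L^4(\gamma)}\le C\delta|a|.\tag{7.1}$$
Consider $B(x)=\sum_\nu a_\nu w_\nu((Px)_\nu)$, where $P$ is orthogonal and the $w_\nu$ are odd with $C^2$ norm at most $C\delta$. Both $B$ and $B\circ T-B$ are odd, hence centered. The Poincaré inequality and (7.1) give
$$\|B\|_{L^2(\gamma)}\le C\delta|a|,\qquad\|B\circ T-B\|_{L^2(\gamma)}\le C\delta^2|a|.\tag{7.2}$$
So for a product of two such functions with $|a|=1$, the means under $\nu$ and $\gamma$ differ by $O(\delta^3)$. The same is true for $\nu_0\propto e^{\mathcal U}\gamma$.

Let $w$ be admissible and put $\tilde w=\int_0^1P_t(w')\,\mathrm dt$. Then $\tilde w$ is odd, has $C^2$ norm $O(\delta)$, and solves $x\tilde w-\tilde w'=w-\mathbb Ew(g)$. Integration by parts gives
$$\mathbb E_\nu w(x_\mu)-\mathbb Ew(g)=\mathbb E_\nu\big[\tilde w(x_\mu)\{u_\mu'(x_\mu)+\partial_\mu(\mathcal V(Qx))\}\big].$$
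Subtract the corresponding identity for $\nu_0$, and replace the measures on the right by $\gamma$. This yields
$$\mathbb E_\nu w(x_\mu)-\mathbb E_{\nu_0}w(x_\mu)-\operatorname{Cov}(w(g_\mu),\mathcal V(Qg))=O(\delta^3).\tag{7.3}$$
The left side is the derivative of $\mathcal R$ with respect to $u_\mu$ in the direction $w$. Integrating, and using the symmetry between $\mathcal U$ and $\mathcal V$, proves part 1. Part 3 follows from (7.3) with $\mathcal U=0$, $v_\nu=u$ and $w=\delta h$, taking $q$ to be a column of $Q$.

For part 2, let $A$ be antisymmetric. By rotation invariance of $\gamma$, one of the two derivatives along $e^{tA}Q$ can be moved from $\mathcal V$ to $\mathcal U$. This gives
$$\partial_t^2\mathcal R(e^{tA}Q)|_{t=0}=\operatorname{Cov}_\gamma(B_1,B_2)-\operatorname{Cov}_\nu(B_1,B_2),$$
where $B_1=\nabla\mathcal U(x)\cdot Q^\top AQx$ and $B_2=\nabla\mathcal V(Qx)\cdot AQx$. In suitable coordinates each has the form $B=\nabla\mathcal U(x)\cdot Ax$. With $A_\mu$ denoting a row of $A$,
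$$\partial_\mu B=u_\mu''(x_\mu)\,A_\mu\cdot x-A_\mu\cdot\nabla\mathcal U(x).$$
By (7.1) and (7.2), this function has $L^2(\gamma)$ norm at most $C\delta|A_\mu|$. Composition with $T$ changes it by at most $C\delta^2|A_\mu|$ in that norm. Sum over $\mu$, use $\|\nabla T-I\|\le C\delta$, and apply the Poincaré inequality:
$$\operatorname{Var}_\gamma B\le C\delta^2\|A\|_{\mathrm F}^2,\qquad\operatorname{Var}_\gamma(B\circ T-B)\le C\delta^4\|A\|_{\mathrm F}^2 .$$
Cauchy–Schwarz finishes the proof. ∎

### 7.4 Two rows

*Proof of Lemma 6.2.* Let $Z_1,Z_2,Z_{12}$ be the likelihood ratio $Z$ computed from the first row, the second row and both rows. Fubini's theorem gives
$$\int f\,\mathrm dQ-1=\mathbb E_\gamma(Z_1-1)^2,\qquad\operatorname{Var}f=\mathbb E_\gamma(Z_{12}-Z_1Z_2)^2.\tag{7.4}$$
These ratios depend only on
$$z=\Big(\frac{|x_1|^2-N}{\sqrt{2N}},\ \frac{|x_2|^2-N}{\sqrt{2N}},\ \frac{x_1\cdot x_2}{\sqrt N}\Big).$$
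Let $n_{pp},n_{p\gamma},n_{\gamma p},n_{\gamma\gamma}$ be the densities of $z$ under the indicated entry laws for the two rows. Then $Z_{12},Z_1,Z_2$ are the first three densities divided by the fourth.

In each case $z$ is a normalized i.i.d. sum with identity covariance and exponential moments. A sum of three summands has a bounded density, by comparison with the Wishart density. The four densities therefore have Edgeworth expansions to every order, with uniform remainders [25, Theorem 19.2].

By Assumption 2, the cumulants of order at most three agree in the four cases. At order four, only the pure cumulants of the first two coordinates can differ. The alternating sum of cumulants over the four cases vanishes through order seven, because a nonzero term needs degree at least eight in each row. Hence, for fixed $K$ and $|z|\le K\sqrt{\log N}$,
$$Z_j-1=bN^{-1}\mathrm{He}_4(z_j)+O(N^{-1.4}),$$
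$$Z_{12}-Z_1-Z_2+1=b^2N^{-2}\mathrm{He}_4(z_1)\mathrm{He}_4(z_2)+O(N^{-2.4}),$$
for a constant $b$. In particular $Z_{12}-Z_1Z_2=O(N^{-2.4})$ in this region.

The Cramér rate functions equal $|y|^2/2+O(|y|^3)$ near zero, uniformly in small $\delta$. By exponential tilting and the local limit theorem, all four densities thus lie between $ce^{-0.51|z|^2}$ and $Ce^{-0.49|z|^2}$ for $|z|\le t_0\sqrt N$, with $t_0$ independent of $\delta$. For large $K$, the region $K\sqrt{\log N}<|z|\le t_0\sqrt N$ contributes $O(N^{-10})$ to (7.4). The remaining region has $\gamma$-probability at most $e^{-cN}$, and the ratios never exceed $e^{C\delta N}$. For small $\delta$ we conclude that
$$\int f\,\mathrm dQ=1+O(N^{-1.9}),\qquad\operatorname{Var}f=O(N^{-4.8}).$$
Jensen's inequality gives the first assertion.

Put $F=\log f$. By (6.2) and (6.3), $\|\nabla^2F\|\le C$. Each component of $\mathrm O(N)$ has diameter $O(\sqrt N)$ and contains a critical point of $F$, so $|\nabla F|\le C\sqrt N$. Thus $F$ has sub-Gaussian tails with bounded constants. Splitting according to whether $f\ge1/2$, we get
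$$\operatorname{Var}F\le C(\log N)\operatorname{Var}f+N^{-10}=o(N^{-4}).$$
Let $\mathsf D=\int|\nabla F|^2$. Bochner's formula gives $\int(\Delta F)^2\le CN^2+CN\mathsf D$. Integration by parts then yields
$$\mathsf D^2\le\operatorname{Var}F\cdot(CN^2+CN\mathsf D),$$
so $\mathsf D=o(1/N)$. ∎

### 7.5 Large entries

*Proof of Lemma 6.3.* We use $\beta_c\xi(q)\le\mathcal I(q)$ and (5.1). For $0\le\rho\le0.85$,
$$\beta_c\xi(\rho)\le(\rho/0.95)^8\,\mathcal I(0.95)\le1.92\rho^8,\qquad\omega(\rho)\ge\tfrac12\rho^2+\tfrac14\rho^4+\tfrac16\rho^6\ge2\rho^8 .$$
For $0.85<\rho<1$, put $q=\sqrt\rho>0.92$ and $y=-\frac12\log(1-q)>1.26$. Since $1-q^4\le4(1-q)$,
$$\beta_c\tilde\xi(\rho)\le0.51(y-0.21)\le0.96(y-\log2)\le0.96\,\omega(\rho).$$

For the second assertion, reveal the rows meeting $E$ one at a time. Suppose $m$ rows have been revealed and the next contains $d$ positions of $E$. That row is uniform on the unit sphere of an $(N-m)$-dimensional subspace. The sum of its $d$ squared entries is therefore stochastically dominated by a variable $S\sim\operatorname{Beta}(\frac d2,\frac{N-m-d}2)$.

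The map $x\mapsto-\log(1-x)$ is superadditive. Hence the conditional contribution of this row is at most
$$\mathbb E(1-S)^{-0.995N/2}=\frac{\mathrm B\big(\frac d2,\frac{0.005N-m-d}2\big)}{\mathrm B\big(\frac d2,\frac{N-m-d}2\big)}\le C^d,$$
because $m+d\le N/400$. Multiplying over the rows completes the proof. ∎
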